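# A Square-Root Law for Detecting Unorganized Attacks on Arbitrary Observation Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for detecting malicious ratings are usually obtained by recovering the rating matrix, which requires random sampling and incoherence. We show that detection needs neither. Let an $m\times n$ matrix of rank $r$ be observed on an arbitrary pattern, and put $N=m+n$. Independent attackers each alter a bounded number of ratings. Each rating is targeted at rate at most $q$, with $q$ bounded away from $1/2$, and $K$ is the expected number of attacks. For fixed rank, bounded ratings, a fixed attack size exceeding three times the noise bound, and any fixed $\eta>0$, we give a polynomial-time detector that makes at most $\eta K+N^{1+o(1)}\sqrt q$ mistakes in expectation. Without noise, a computationally inefficient detector makes $O\big(r(\sqrt{qmn}+qN)\log^2N\big)$ expected mistakes, for every rank and with no bounds on magnitudes. When $qmn\ge36r^2$, this is minimax optimal up to a factor $e^{O(\sqrt{\log r})}\log^2N$. The bounds remain informative when each malicious user changes only one rating.

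## 1 Introduction

Recommender systems invite manipulation, and much of it is small in scale: a seller pays a few customers to change a score, unaware of the other sellers who do the same. Pang, Gao, Tao and Zhou (2016) named this behavior *unorganized malicious attacks*. They modeled the observed ratings as a low-rank matrix plus sparse attacks plus small noise. They also stressed that the goal differs from that of robust PCA, because the platform wants to know who attacked.

Their analysis nevertheless goes through recovery. It assumes an incoherent matrix and a uniformly sampled tenth of all entries. Real users choose what to rate according to their tastes, and the resulting pattern may not determine the matrix at all. This raises a basic question: *can unorganized attackers be found when the matrix cannot be recovered?*

Distribution-free learning theory does not settle this question. A rank-$r$ matrix has about $rN$ parameters, where $N$ is the number of users plus items, so uniform convergence allows about $rN$ mistakes. If each hired user changes one rating, as in the second experiment of Pang et al., there are fewer than $N$ attacks in total. A useful bound must lie far below the number of parameters.

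We prove such bounds for every observation pattern, with no incoherence, genericity or spectral assumption. Suppose that attackers of bounded size choose their targets independently, at rate at most $q\le1/2-\eta$ per rating, with $K$ attacks expected in total.

- **Polynomial time, with noise.** For fixed rank, bounded ratings and a fixed attack size above three times the noise bound, a semidefinite program makes at most $\eta K+N^{1+o(1)}\sqrt q$ expected mistakes (Theorem 1). The factor three cannot be lowered.
- **Every rank, without noise.** An inefficient detector makes $O\big(r(\sqrt{qmn}+qN)\log^2N\big)$ expected mistakes, however many ratings are observed (Theorem 2).
- **A lower bound.** When $qmn\ge36r^2$, no detector improves on Theorem 2 in the worst case by more than a factor $e^{O(\sqrt{\log r})}\log^2N$ (Theorem 3).

Thus, for square matrices of fixed rank, the worst-case threshold for detection is about $N\sqrt q$ attacks, and it is reached in polynomial time up to a factor $N^{o(1)}$. The exponent of the running time is a large constant, so the result is theoretical.

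Section 2 discusses earlier work. Sections 3 and 4 give the model and the detectors, Section 5 states the guarantees, and Section 6 concludes. The proofs are in the appendix.

## 2 Related Work

Robust matrix completion recovers a low-rank matrix from corrupted samples (Candès et al., 2011; Chen et al., 2013; Klopp et al., 2017; Chen et al., 2021). These results use random sampling, together with incoherence or an entrywise bound. Chen et al. (2016) identify manipulated profiles under random sampling and incoherence. Ashraphijuo et al. (2018) allow deterministic patterns, but treat generic matrices on patterns that permit completion. Kelner et al. (2023) complete most of a coherent matrix from uniform samples. In our setting the pattern and the matrix are both worst-case, and each may be tailored to the other.

Distribution-free bounds follow from counting sign patterns (Srebro et al., 2004) or from the max-norm (Srebro and Shraibman, 2005). Applied to noiseless detection at fixed rank, these methods give about $N\log N$ and $\sqrt{KN}$ mistakes, respectively. Both bounds are vacuous when $K\le N$. Guruswami et al. (2023) locate corrupted 2-XOR constraints on arbitrary graphs, which corresponds to rank-one sign matrices. To our knowledge, no earlier result for general low-rank matrices and patterns reaches the range $K\le N$.

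Our proofs borrow several ideas. Theorem 1 uses the sum-of-squares hierarchy (Lasserre, 2001; Parrilo, 2000). Its graph decomposition follows the link between small-set expansion and the number of large eigenvalues (Arora et al., 2010). Barak et al. (2011) studied how such relaxations behave under subsampling.

Theorem 2 uses the container method, which goes back to Kleitman and Winston (1982). We combine it with matroid sampling (Karger, 1998) and a pruning step similar to that of Khanna et al. (2024). Golovnev et al. (2018) earlier saved a factor of the rank by means of sparse bases, in their work on the minrank of random graphs. Theorem 3 uses the graphs of Ruzsa and Szemerédi (1978).

## 3 The Formulation

### 3.1 Notations

There are $m$ users and $n$ items, and $N=m+n\ge3$. The observed positions form a set $\Omega\subseteq[m]\times[n]$, viewed as a bipartite graph with edges $e=(i,j)$. We write $\|X\|_\infty=\max_{i,j}|X_{ij}|$. The *support* of a matrix means its set of nonzero positions within $\Omega$. Throughout, $1\le r\le\min(m,n)$.

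### 3.2 Problem Formulation

An adversary fixes $\Omega$ and a real matrix $X$ of rank at most $r$. The attackers, who may know both, then choose their targets.

**Definition.** An attack is *$(\gamma,q)$-unorganized* if the attacked set is $A=\bigcup_aA_a$, where the finitely many random sets $A_a\subseteq\Omega$ are independent, $|A_a|\le\gamma$, and

$$q_e:=\sum_a\Pr[e\in A_a]\le q\qquad\text{for all }e\in\Omega .$$

Put $K=\sum_eq_e$. For $q\le1/2$ we have $3K/4\le\mathbb E|A|\le K$.

Each attacker may have a different strategy and may coordinate its own $\gamma$ ratings freely. Independent corruption of entries is a special case. So is a hired user who changes one randomly chosen rating. Fake profiles injected at predetermined positions are not covered.

The detector sees $\Omega$ and ratings $M_e$, $e\in\Omega$, satisfying

$$|M_e-X_e|\le\delta\quad(e\notin A),\qquad |M_e-X_e|\ge\epsilon\quad(e\in A).\tag{1}$$

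Subject to (1), all values may be chosen adversarially after $A$ is drawn. In the *noiseless model* we require only that $M_e\ne X_e$ exactly when $e\in A$.

The detector outputs $\hat A\subseteq\Omega$, and its number of mistakes is $\mathrm{err}=|\hat A\triangle A|$. For $A\neq\emptyset$, its F1 score is at least $1-\mathrm{err}/|A|$. A user is labeled malicious if one of the user's ratings lies in $\hat A$, so at most $\mathrm{err}$ users are mislabeled.

## 4 The Proposed Approach

Both detectors look for the low-rank explanation that accuses the fewest ratings. In the noiseless model, the **minimum-distance detector** picks a matrix $\hat X$ of rank at most $r$ that disagrees with $M$ on as few positions of $\Omega$ as possible, and outputs those positions. We do not claim that it is efficient.

For the efficient detector, assume $\|X\|_\infty\le R$ and $\epsilon>3\delta$. Take rows of $X$ that form a basis of its row space of maximum volume. Cramer's rule then gives a factorization of $X$ with user vectors in $[-1,1]^r$ and item vectors in $[-R,R]^r$. Put

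$$\omega=(\epsilon-3\delta)/5,\qquad\delta'=\delta+\omega .$$

Fix finite grids $\mathcal U$ and $\mathcal V$ in these two cubes, fine enough that rounding changes inner products by at most $\omega$. For a labeling $(u_1,\dots,u_m,v_1,\dots,v_n)\in\mathcal U^m\times\mathcal V^n$, define the violation indicator

$$V_{ij}=\mathbf 1\{|M_{ij}-\langle u_i,v_j\rangle|>\delta'\}.$$

A function of the labeling has *degree* at most $D$ if it is a sum of functions that each depend on at most $D$ labels. A *pseudo-expectation of order $D$* is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $2D$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le D$. A nonnegative function of at most $D$ labels is such a square.

> **Algorithm 1**
>
> **Input:** $\Omega$, $M$, the grids, $\delta'$ and an order $D$.
>
> 1. Find a pseudo-expectation of order $D$ that minimizes $\tilde{\mathbb E}\sum_{e\in\Omega}V_e$ to within $1/4$.
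> 2. Set $\hat A=\{e\in\Omega:\tilde{\mathbb E}V_e\ge1/2\}$.
>
> **Output:** $\hat A$ and the users who have a rating in it.

Step 1 is a semidefinite program of size $N^{O(D)}$. Its feasible region is bounded, and the uniform distribution gives a well-conditioned interior point. For fixed $D$ and fixed grids it is therefore solvable in polynomial time.

## 5 Theoretical Analysis

We first record three tools.

**Lemma 1** (Chernoff bound; Tropp, 2012). *Let $Y$ be a sum of independent positive semidefinite matrices of dimension at most $N$ and norm at most $L$. If $u\ge6\|\mathbb EY\|$, then $\Pr[\|Y\|\ge u]\le N2^{-u/L}$. For scalars the factor $N$ is omitted.*

**Lemma 2** (matroid union; Edmonds, 1965). *Let $\Lambda$ be a finite family of vectors and $c\ge1$ an integer. With $\mathrm{poly}(|\Lambda|)$ linear independence tests, one can deterministically find $F\subseteq\Lambda$ and $c$ disjoint bases of $\operatorname{span}F$ inside $F$, such that*

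$$|\Lambda\setminus F|\le c\,(\operatorname{rank}\Lambda-\operatorname{rank}F).$$

**Lemma 3** (after Rónyai et al., 2001). *Suppose a deterministic procedure tests whether polynomials of degree at most $\ell$ vanish at its input $\theta\in\mathbb R^p$. It makes at most $J$ tests, each chosen according to the earlier outcomes. Then at most $(J\ell+1)^p$ outcome sequences occur.*

Our first result concerns efficient detection.

**Theorem 1.** *Fix $r,\gamma,R$, $\delta\ge0$, $\epsilon>3\delta$ and $\eta\in(0,1/2)$. There is a constant $D$ with the following property. For every $\Omega$, every $X$ of rank at most $r$ with $\|X\|_\infty\le R$, and every $(\gamma,q)$-unorganized attack with $q\le1/2-\eta$ that obeys (1), Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{err}\le\eta K+N^{1+o(1)}\sqrt q .$$

*The $o(1)$ term depends only on $N$ and the fixed constants.*

The condition $\epsilon>3\delta$ is necessary. Suppose $0<\epsilon\le3\delta$ and $\delta\le R$. Let $X\equiv-\delta$, with honest ratings $0$ and attacked ratings $2\delta$. The same data arise from $X\equiv\delta$ with no attack.

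Without noise or a time limit, the term $\eta K$ disappears and the rank may grow.

**Theorem 2.** *In the noiseless model, let $\Omega$ be arbitrary and let $X$ be any real matrix of rank at most $r$. For every $(\gamma,q)$-unorganized attack with $q\le1/2-\eta$, the minimum-distance detector satisfies*

$$\mathbb E\,\mathrm{err}\le C_\eta\,\gamma\,r\big(\sqrt{qmn}+qN\big)\log^2N ,$$

*where $C_\eta$ depends only on $\eta>0$.*

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $q\le1/2$ and $qmn\ge36r^2$. For every detector, possibly randomized, some noiseless instance of rank at most $r$ with a $(1,q)$-unorganized attack has*

$$\mathbb E\,\mathrm{err}\ge c\,r\big(e^{-C\sqrt{\log r}}\sqrt{qmn}+qN\big).$$

For $r=1$ and $m=n$, the proof makes $\Theta(N\sqrt q)$ attacks indistinguishable from no attack, using only the values $0$ and $1$. After scaling, it shows that when $\epsilon\le R$ the additive term of Theorem 1 is optimal up to $N^{o(1)}$.

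Setting $\gamma=1$ and $q=1/d$ gives a guarantee for labeling users.

**Corollary 4.** *Let $n\le m$ and $d\ge4$, and let any set of users be malicious. Each of them independently changes one rating, chosen uniformly from at least $d$ of their own. The expected fraction of mislabeled users is at most*

- *$\eta+N^{o(1)}/\sqrt d$ for Algorithm 1, under the assumptions of Theorem 1 with $\eta\le1/4$;*
- *$O\big(r(\sqrt{n/(md)}+1/d)\log^2N\big)$ for the minimum-distance detector, in the noiseless model.*

## 6 Conclusion

Detecting unorganized attacks is a different problem from recovering the matrix. Independence among the attackers can replace both random sampling and incoherence, and the worst-case number of mistakes follows a square-root law in the attack rate. It remains open whether a polynomial-time detector can match the linear dependence on $r$ in Theorem 2, or avoid the term $\eta K$.

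# Supplementary Material (Appendix)

## A Decomposition of the Pattern

Give each edge $e$ the weight $q_e$, and discard edges of weight zero. For a set $E$ of edges, let $W$ be its total weight and $d_v$ the weighted degree of a vertex $v$ in $E$. Put $\mu(e)=q_e/W$ and $\mu(v)=d_v/W$. Then $\mu$ is a probability measure on the edges, on the users and on the items of $E$. The random-walk operator $P$ of $E$ is self-adjoint on $L^2(\mu)$ over all its vertices.

**Lemma 5.** *Let $\zeta\in(0,1)$ and $Q>0$. The edges split into a remainder of weight at most $QN^{1+\zeta}$ and pieces with two properties. In each piece all degrees are at least $Q$. Moreover, for every $\lambda\in(0,1)$, the operator $P$ of each piece has at most*

$$T(\lambda):=\inf_{k\in\mathbb N}C_\zeta\,\lambda^{-2k}N^{(1+\zeta)^{-k}}$$

*eigenvalues of modulus above $\lambda$, where $C_\zeta\ge1$. In particular, for fixed $\zeta$, $\lambda=N^{-o(1)}$ implies $T(\lambda)=N^{o(1)}$.*

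*Proof.* Let $w(U)$ be the weight of the remaining edges inside a vertex set $U$. Choose $U\ne\emptyset$ maximizing $w(U)/|U|^{1+\zeta}$. If the maximum is at most $Q$, stop. Otherwise remove the edges inside $U$ as a piece, and repeat.

In a piece, comparing $U$ with $U\setminus\{v\}$ gives $d_v\ge W/|U|\ge Q$. Hence $\mu(v)\ge1/|U|$, and every $S\subseteq U$ satisfies

$$w(S)/W\le(|S|/|U|)^{1+\zeta}\le\mu(S)^{1+\zeta}.$$

If $\mu(S)\le\mu(S')$, then $\langle1_S,P1_{S'}\rangle$ is at most $\mu(S)$. It is also at most $2w(S\cup S')/W\le8\mu(S')^{1+\zeta}$. A weighted geometric mean, with $\beta=(1+\zeta)/(2+\zeta)>1/2$, gives

$$\langle1_S,P1_{S'}\rangle\le8\mu(S)^\beta\mu(S')^\beta .\tag{2}$$

Let $f\ge0$ and $\|f\|_1=1$. Since $\mu(f>a)\le\min(1/a,\|f\|_2^2/a^2)$, splitting the integral at $a=\|f\|_2^2$ gives

$$\int_0^\infty\mu(f>a)^\beta\,da=O_\zeta\big(\|f\|_2^{2(1-\beta)}\big).$$

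The same holds for $Pf$. Applying (2) to the level sets of $Pf$ and $f$ yields

$$\|Pf\|_2^2=O_\zeta\big((\|f\|_2^2\|Pf\|_2^2)^{1-\beta}\big),\qquad\text{so}\qquad\|Pf\|_2^2=O_\zeta\big(\|f\|_2^{2/(1+\zeta)}\big).$$

Iterate this from $f_v=1_v/\mu(v)$, for which $\|f_v\|_2^2\le N$. The exponents of the constants form a convergent geometric series, so

$$\operatorname{tr}P^{2k}=\sum_v\mu(v)\|P^kf_v\|_2^2\le C_\zeta N^{(1+\zeta)^{-k}}.$$

The eigenvalue count follows. ∎

## B A Certificate for Rectangles

The next lemma is the core of Theorem 1. It says that no rectangle contains many attacks unless it also contains many honest ratings, and that a relaxation of constant order certifies this.

**Lemma 6.** *Fix $\gamma$ and $\eta>0$. There is $D$ such that, for every $(\gamma,q)$-unorganized attack with $q\le1/2$, the quantity*

$$\Delta=\max_{\tilde{\mathbb E}}\ \tilde{\mathbb E}\Big[\sum_{(i,j)\in A}x_iy_j-(q+\eta)\sum_{(i,j)\in\Omega}x_iy_j\Big]$$

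*satisfies $\mathbb E\Delta\le\eta K+N^{1+o(1)}\sqrt q$. The maximum is over pseudo-expectations of order $D$ on $(x,y)\in\{0,1\}^{m+n}$.*

*Proof.* Put $t=\lceil15/\eta\rceil$. Write $p\preceq p'$ if $p'-p$ is a sum of squares whose degrees are bounded in terms of $t$. We take $D$ above all these bounds, so $\tilde{\mathbb E}$ respects $\preceq$. We use the following facts.

- Sums of squares are closed under sums and products.
- A matrix norm bound $\|S\|\le\lambda$ gives $\|Sz\|^2\preceq\lambda^2\|z\|^2$ for vectors $z$ of polynomials.
- $|\tilde{\mathbb E}p|\le(\tilde{\mathbb E}p^2)^{1/2}$.
- If $0\preceq h\preceq1$, the geometric and binomial expansions give

$$0\preceq(1-h)^\ell\preceq1,\qquad1-(1-h)^\ell\preceq\ell h,\qquad h(1-h)^\ell\preceq1/\ell .\tag{3}$$

Since $D$ depends only on $t$, it suffices to prove $\mathbb E\Delta\le\eta K+O(N^{1+2\zeta}\sqrt q)$ for each fixed $\zeta\in(0,1)$. Always $0\le\Delta\le|A|\le N^2$ and $\mathbb E|A|\le qN^2$. We may therefore assume that $N$ is large and $q\ge N^{-2}$.

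**Step 0: large rates.** Suppose $q\ge N^{-\zeta}$, and let $\xi_e$ count the attackers that choose $e$. The numbers $\tilde{\mathbb E}x_iy_j$ are nonnegative, and they are inner products of vectors of norm at most one. Grothendieck's inequality gives

$$\Delta\le2\max_{s,s'}\sum_{(i,j)\in\Omega}(\xi_{ij}-q_{ij})s_is'_j,$$

where $s,s'$ are sign vectors. Each sum has independent centered contributions from the attackers, bounded by $2\gamma$ and of total variance at most $\gamma K$. Bernstein's inequality and a union bound over $2^N$ sign vectors give

$$\mathbb E\Delta=O(\sqrt{\gamma KN}+\gamma N)\le\eta K+O(N).$$

This suffices. From now on $q<N^{-\zeta}$.

**Step 1: reduction to a piece.** Split the attack into $\gamma$ layers, with layer $\ell$ containing the $\ell$-th element of each $A_a$ if there is one. Within a layer, the attackers choose at most one edge each, independently, at rates at most $q$. Apply Lemma 5 to the rates of each layer with $Q=N^\zeta\sqrt q$. The remainders receive at most $\gamma N^{1+2\zeta}\sqrt q$ attacks in expectation.

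Fix one piece $E$, with $q_e$ now denoting the rates of its layer. Put $\tau=N^{-2\zeta}$ and

$$\kappa(i,j)=\frac{\mu(i,j)}{\mu(i)\mu(j)}\le W\tau,$$

with $\kappa=0$ off $E$. Every row and column of $\kappa$ has $\mu$-mean one, so $W\ge1/\tau$. Let $\nu$ put mass $1/W$ on each attacker's edge in $E$, counted with multiplicity. Then $\mathbb E\nu=\mu$. We write $\nu(i)$ and $\nu(j)$ for its marginals.

By Lemma 1, with probability $1-N^{-\omega(1)}$ the following event $\mathcal E$ holds:

$$\sum_i\nu(i)\kappa(i,j)\le6\ \text{ for all items }j,\qquad W\nu(v)\le6d_v+\log^2N\ \text{ for all vertices }v .$$

On $\mathcal E$ we also have $\nu(E)\le6$. There are at most $\gamma N^2$ pieces, so failures of $\mathcal E$ contribute $o(1)$ to $\mathbb E\Delta$. All $o(1)$ terms below are uniform over the pieces.

**Step 2: a pointwise inequality.** Fix $\tilde{\mathbb E}$ attaining $\Delta$, as a function of the attack. Then give the attackers independent fair signs, which split $\nu$ as $\nu^++\nu^-$. Note that $\tilde{\mathbb E}$ does not depend on the signs. Define

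$$f_j^\pm=\frac16\sum_i\nu^\pm(i)\kappa(i,j)x_i,\qquad\psi_j=(1-f_j^+)^{t^2},$$

$$g_i=\sum_j\mu(j)\kappa(i,j)\psi_j,\qquad\phi_i=(1-g_i)^t .$$

On $\mathcal E$, each of these lies between $0$ and $1$ in the order $\preceq$. Multiply the identity $1=(1-\psi_j)+\psi_j(1-\phi_i)+\phi_i\psi_j$ by $x_iy_j$ and use (3). This gives

$$x_iy_j\preceq t^2y_jf_j^++t\,x_ig_i+\phi_i\psi_j .\tag{4}$$

We integrate the three terms against $\nu^-$.

For the first term, $\mathcal E$ gives $W\nu(i)\nu(j)\kappa(i,j)\le q(6+Q^{-1}\log^2N)^2=o(1)$. Hence

$$W\int y_jf_j^+\,d\nu^-\preceq o(1)\sum_{(i,j)\in E}x_iy_j .\tag{5}$$

For the second term, (3) gives

$$\int x_ig_i\,d\nu^-=6\sum_j\mu(j)f_j^-\psi_j\preceq\frac6{t^2}+6\sum_j\mu(j)(f_j^--f_j^+)\psi_j .$$

Cross terms vanish on averaging over the signs, so

$$\mathbb E_\pm\tilde{\mathbb E}(f_j^--f_j^+)^2\le\frac1{36W}\sum_i\nu(i)\kappa(i,j)^2\le\tau .$$

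Therefore

$$\mathbb E_\pm\tilde{\mathbb E}\int x_ig_i\,d\nu^-\le6/t^2+6\sqrt\tau .\tag{6}$$

For the third term, let $\mu^-\le\mu$ be the mean of $\nu^-$ given the signs. By (3),

$$\int\phi_i\psi_j\,d\mu^-\preceq\int\phi_i\psi_j\,d\mu=\sum_i\mu(i)\phi_ig_i\preceq1/t .\tag{7}$$

It remains to control the deviation

$$\Theta=\max_{\tilde{\mathbb E}}\Big|\tilde{\mathbb E}\int\phi_i\psi_j\,d(\nu^--\mu^-)\Big| .$$

We show in Steps 3 and 4 that $\mathbb E[\Theta1_{\mathcal E}]=o(1)$. Since $\Theta\le7$ on $\mathcal E$, we may discard events of probability $o(1)$.

**Step 3: low-dimensional approximations.** For $1\le s\le t^2+t$, define recursively

$$\lambda_s=\frac1{L_1\cdots L_{s-1}\log N},\qquad L_s=T(\lambda_s)\log N .$$

By induction and Lemma 5, both $1/\lambda_s$ and $L_s$ are $N^{o(1)}$.

Regard $f^+$ and $g$ as functions on edges. Their definitions read $f^+=S_1x$ and $g=S_2\psi$. Here $S_1$ acts on $L^2(\nu^+)$ over users, $S_2$ acts on $L^2(\mu)$ over items, and both map into $L^2(\mu)$ over edges. We may assume $\sum_i\nu^+(i)\kappa(i,j)\le6$ for all $j$, since otherwise $\mathcal E$ fails. Then:

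- both operators have norm at most one, by Jensen's inequality;
- both inputs $z\in\{x,\psi\}$ satisfy $\|z\|^2\preceq6$;
- for both operators, each functional $z\mapsto(Sz)(e)$ has squared norm at most $W\tau$.

The operator $S_2$ has at most $T(\lambda_s)$ singular values above $\lambda_s$. With probability $1-o(1)$, so does $S_1$. To see this, view $36S_1S_1^*$ as an operator on functions of the item:

$$36S_1S_1^*=\sum_i\nu^+(i)\,\kappa(i,\cdot)\otimes\kappa(i,\cdot).$$

It is a sum over attackers of independent terms of norm at most $\tau$, and its mean is at most $P^2$ in the semidefinite order. Apply Lemma 1 on the subspace where $P^2$ has eigenvalues at most $\lambda_s^2$, and use $\lambda_s^2/\tau\ge N^\zeta$.

Now condition on the signs and on the choices of the positive attackers. This fixes $S_1$ and $S_2$, while the negative attackers remain independent.

Let $h=Sz$ be either $f^+$ or $g$. Let $h^{(s)}=\sum_bc_b\chi_b$ be its projection onto the orthonormal singular functions $\chi_b$ of $S$ with singular value above $\lambda_s$. The $c_b$ are polynomials with $\sum_bc_b^2\preceq6$.

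The residual operator $z\mapsto h-h^{(s)}$ has norm at most $\lambda_s$. It equals $S$ composed with an orthogonal projection of its domain, so its evaluation functionals still have squared norm at most $W\tau$. Apply Lemma 1 to the negative attackers. With probability $1-o(1)$, the residual operator has squared norm at most $6\lambda_s^2$ into $L^2(\nu^-)$. Thus

$$\int(h-h^{(s)})^2\,d(\mu+\nu^-)\preceq42\lambda_s^2 .\tag{8}$$

Let $E'$ consist of the edges at which $\sum_b\chi_b(e)^2\le L_s$, for every level $s$ and both operators. Markov's inequality gives $\mu(E\setminus E')=O(1/\log N)$. On $E'$, Cauchy–Schwarz gives

$$h^{(s)}(e)^2\preceq6L_s .\tag{9}$$

**Step 4: products.** Expand $\phi\psi$ into boundedly many monomials $h_1\cdots h_p$, where $p\le t^2+t$ and each $h_s$ is $f^+$ or $g$. Each monomial has pseudo-expectation in $[0,1]$. Hence the edges outside $E'$ contribute $o(1)$ in expectation.

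On $E'$ we approximate successive factors at successively finer levels:

$$\prod_sh_s-\prod_sh_s^{(s)}=\sum_sh_1^{(1)}\cdots h_{s-1}^{(s-1)}\,\big(h_s-h_s^{(s)}\big)\,h_{s+1}\cdots h_p .$$

By (8) and (9), the integral over $E'$ of the square of the $s$-th summand against $\mu+\nu^-$ is

$$\preceq42\cdot6^{s-1}L_1\cdots L_{s-1}\lambda_s^2=o(1).$$

By Cauchy–Schwarz, the replacement costs $o(1)$, uniformly over $\tilde{\mathbb E}$.

Finally, $\prod_sh_s^{(s)}$ is a sum of $N^{o(1)}$ terms of the form $(\prod_sc_{b_s})(\prod_s\chi_{b_s})$. Each coefficient satisfies $|\tilde{\mathbb E}\prod_sc_{b_s}|\le6^{p/2}$. Each function $1_{E'}\prod_s\chi_{b_s}$ is fixed by the conditioning, and its square is at most $\prod_sL_s$. Its integral against $\nu^--\mu^-$ therefore has mean zero and variance at most $\prod_sL_s/W\le N^{-2\zeta+o(1)}$. The expected absolute contributions of these terms sum to at most $N^{-\zeta+o(1)}$. This proves $\mathbb E[\Theta1_{\mathcal E}]=o(1)$.

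**Step 5: summation.** We have $\mathbb E_\pm\nu^-=\nu/2$. On $\mathcal E$, (4)–(7) give

$$\frac W2\,\tilde{\mathbb E}\int x_iy_j\,d\nu\le o(1)\,\tilde{\mathbb E}\sum_{(i,j)\in E}x_iy_j+W\big(7/t+o(1)+\mathbb E_\pm\Theta\big).$$

Sum over all pieces and layers. Their weights total at most $K$, and each edge lies in at most $\gamma$ pieces. The first term on the right is absorbed by the term $\eta\sum_\Omega x_iy_j$ in $\Delta$. Adding the remainders gives

$$\mathbb E\Delta\le(14/t+o(1))K+\gamma N^{1+2\zeta}\sqrt q+o(1).$$

Since $14/t<\eta$ and $N\sqrt q\ge1$, this is the required bound. ∎

## C Proof of Theorem 1

Let $(u^0,v^0)$ be the rounded factorization of $X$, and put $X^0_{ij}=\langle u_i^0,v_j^0\rangle$. Honest ratings lie within $\delta'$ of $X^0$. Attacked ratings lie at distance at least $\epsilon-\omega>3\delta'$ from it. So this labeling violates exactly $|A|$ edges.

If $A=\emptyset$, the objective is at most $1/4$ and nothing is flagged. Assume $A\ne\emptyset$.

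Put $J=|\mathcal U|^2|\mathcal V|^2$ and $\eta'=\eta^2/(10J)$. Take $D\ge2$ and $\Delta$ from Lemma 6 with parameter $\eta'$. Then $q+\eta'\le(1-\eta)/2$. A rectangle consisting of one attacked entry shows that $\Delta\ge1/2$.

Define

$$G_{ij}=\mathbf 1\{|\langle u_i,v_j\rangle-X^0_{ij}|>2\delta'\}.$$

The triangle inequality gives $1-V_e\le G_e$ on $A$ and $G_e\le V_e$ off $A$. For the algorithm's pseudo-expectation, put $\alpha=\tilde{\mathbb E}\sum_AG_e$. Near-optimality gives

$$\tilde{\mathbb E}\sum_A(1-V_e)\le\alpha,\qquad\tilde{\mathbb E}\sum_{\Omega\setminus A}V_e\le\alpha+\tfrac14\le\alpha+\Delta .\tag{10}$$

Hence $\tilde{\mathbb E}\sum_\Omega G_e\le2\alpha+\Delta$.

For each $(u,u',v,v')\in\mathcal U^2\times\mathcal V^2$ with $|\langle u,v\rangle-\langle u',v'\rangle|>2\delta'$, set

$$x_i=\mathbf 1\{u_i=u,\ u_i^0=u'\},\qquad y_j=\mathbf 1\{v_j=v,\ v_j^0=v'\}.$$

Each variable depends on one label, so $\tilde{\mathbb E}$ induces a pseudo-expectation of order $D$ on $(x,y)$. Moreover, $G_{ij}$ is the sum of these at most $J$ products $x_iy_j$. Thus

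$$\alpha\le(q+\eta')(2\alpha+\Delta)+J\Delta,$$

which gives $\alpha\le(J+1)\Delta/\eta$.

Each mistake contributes at least $1/2$ to one of the sums in (10). Therefore $\mathrm{err}\le4\alpha+2\Delta\le10J\Delta/\eta$, and Lemma 6 completes the proof. ∎

## D Proof of Theorem 2

*Proof of Lemma 3.* For each outcome sequence $o$, choose an input $\theta_o$ that produces it. Let $F_o$ be the product of the polynomials found nonzero along $o$, so that $F_o(\theta_o)\ne0$. Order the sequences lexicographically, with "zero" before "nonzero". If $o'<o$, the first test at which they differ shows that $F_o(\theta_{o'})=0$. Hence the $F_o$ are linearly independent polynomials of degree at most $J\ell$ in $p$ variables. ∎

We next cover the supports of low-rank matrices by a small family of small sets.

**Lemma 7.** *Fix $\Omega$, integers $1\le k\le N$, $c\ge2$ and $s\ge1$, and $\rho\in(0,1/2]$. Put $b=s+8kn/\rho$. There is a random family $\mathcal C$ of subsets of $\Omega$ with these properties.*

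1. *Every member has size at most $ckm+b$.*
2. *Always $\log_2|\mathcal C|\le C_0\big((b/c)\log^2N+\rho s\log N\big)$, where $C_0\ge1$ is absolute.*
3. *For each fixed $H$ of rank at most $k$ whose support $S$ has size $s$, some member contains $S$ with probability at least $1/2$.*

*Proof.* Write $H_{ij}=\langle u_i,v_j\rangle$ with vectors in $\mathbb R^k$. An encoder that knows these vectors describes a superset $C$ of $S$ to a decoder that knows only $\Omega$. They share randomness, and the encoder simulates the decoder.

**The protocol.** The decoder keeps a subspace $T_j\subseteq\mathbb R^k$ for each item, initially zero. Initially all edges are *live*, all users are *unprocessed*, and $C=\emptyset$. Put $L=\lceil\log_2N\rceil$. Phase $\ell=0,\dots,L$ has five steps.

1. For each $j$, let $w_j$ be a nonzero scalar times the projection of a fresh standard Gaussian vector onto $T_j^\perp$. The scalar is specified below.
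2. For each unprocessed user $i$, apply Lemma 2 to the vectors $w_j$ on its live edges. The edges outside the resulting set $F_i$ cease to be live and enter $C$. Let $U_i=\operatorname{span}\{w_j:j\in F_i\}$.
3. Select each unprocessed user independently with probability $p_\ell=\rho^{L-\ell}$, and mark it processed. A live edge $(i,j)$ of a selected user is *active* if $\langle u_i,w_j\rangle\ne0$.
4. For each selected user, the encoder takes the one of its $c$ bases with the fewest active edges. It sends the positions and the values $\langle u_i,w_j\rangle$ of those active edges. This determines the projection $\tilde u_i$ of $u_i$ onto $U_i$, which is zero if nothing is sent. The decoder finds all active edges by testing $\langle\tilde u_i,w_j\rangle$, and adds them to $C$.
5. If $\ell<L$, the encoder also lists the edges of $S$ at the selected users. For each active edge $(i,j)\notin S$, the decoder adds $\tilde u_i$ to the spanning set of $T_j$.

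Since $p_L=1$, every user is eventually processed.

**Correctness.** Almost surely, two statements hold in every phase.

- $\langle u_i,w_j\rangle=0$ if and only if $u_i\in T_j$.
- If $w_j$ lies in the span of some of the other vectors $w_{j'}$, then all of $T_j^\perp$ lies in that span.

As $c\ge2$, every $j\in F_i$ lies outside one of the bases. Therefore

$$T_j^\perp\subseteq U_i\qquad(j\in F_i).\tag{11}$$

It follows that $u_i-\tilde u_i\in T_j$. Adding $\tilde u_i$ to $T_j$ is thus the same as adding $u_i$. This is done only when $H_{ij}=0$, so $T_j\perp v_j$ throughout. An edge of $S$ consequently has $u_i\notin T_j$. It is either pruned or active when its user is selected. Hence $S\subseteq C$.

**Pruned edges.** The spaces $T_j$ increase. By (11), the live vectors of user $i$ in one phase lie in the space $U_i$ of the preceding phase. The bounds of Lemma 2 therefore telescope, and at most $ck$ edges are pruned per user.

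**Active edges.** Fix an item $j$, and condition on the history through step 2 of a phase $\ell<L$. Scan in a fixed order the unprocessed users $i$ whose edge $(i,j)$ is live and outside $S$. Call $i$ *new* if $u_i$ lies outside the span of $T_j$ and the vectors of the users selected earlier in this scan.

Each new user is selected with probability $p_\ell$, and then raises the dimension by one. So the expected number of new users is $1/p_\ell$ times the expected increase of $\dim T_j$ in this phase.

An edge $(i,j)\notin S$ can be active in phase $\ell+1$ only if $i$ was new in phase $\ell$ and is selected in phase $\ell+1$. That selection has probability $p_\ell/\rho$. Summing over items and phases, the expected number of active edges outside $S$ is at most

$$p_0|\Omega|+kn/\rho\le2kn/\rho .$$

The expected number of edges listed in step 5 is at most $s\sum_{\ell<L}p_\ell\le2\rho s$.

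By Markov's inequality, with probability at least $1/2$ there are at most $b$ active edges and at most $8\rho s$ listed edges. In that case $|C|\le ckm+b$. Since the $c$ bases are disjoint, at most $b/c$ real values are sent.

**Counting.** Fix the shared randomness. Let $\mathcal C$ consist of all decoder outputs of size at most $ckm+b$, over all messages with at most $b/c$ values and at most $8\rho s$ listed edges. Malformed messages are rejected. Properties 1 and 3 now hold.

There are at most $N^{2(b/c+8\rho s)}$ choices of positions and lists. Fix one, and let $\theta$ be the vector of transmitted values. We show that the decoder branches only on zero tests of polynomials in $\theta$.

The decoder tests independence by Gram determinants. If the columns of $B$ are a basis of $T_j$ and $z$ is the Gaussian vector, it takes

$$w_j=\det(B^\top B)\,z-B\operatorname{adj}(B^\top B)B^\top z .$$

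If the columns of $B'$ are the chosen basis of $U_i$, and $\theta'$ lists its transmitted values padded with zeros, it stores $B'\operatorname{adj}(B'^\top B')\theta'$. This is a nonzero scalar times $\tilde u_i$, which suffices for spans and zero tests.

Each phase thus multiplies the degrees of the stored polynomials by $O(k^2)$. All tested polynomials have degree $N^{O(\log N)}$, and by Lemma 2 there are $N^{O(1)}$ tests. Lemma 3 bounds the number of outputs by $\exp(O((b/c)\log^2N))$. This proves property 2. ∎

*Proof of Theorem 2.* We have $|\hat A|\le|A|$. If $qmn\le1$, then $\mathbb E\,\mathrm{err}\le2qmn\le2\sqrt{qmn}$. Assume $qmn>1$.

Put $k=2r$, and let $S$ be the support of $\hat X-X$. All mistakes lie in $S$. The set $\hat A$ contains both $S\setminus A$ and $A\setminus S$, so $|\hat A|\le|A|$ gives $|S\cap A|\ge|S|/2$.

Let $\mathcal B_s$ be the event that some matrix of rank at most $k$ has a support of size $s$, at least half of which is attacked. It suffices to show that $\mathcal B_s$ is unlikely for large $s$.

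Suppose first that $q\le1/48$. Put $C_1=16C_0$ and

$$\rho=\frac1{C_1\gamma\log N},\qquad c=\Big\lceil C_1\gamma\Big(1+\sqrt{\frac n{qm}}\Big)\log^2N\Big\rceil .$$

Let $s\ge s_0:=C_2\gamma k(\sqrt{qmn}+qN)\log^2N$, where $C_2$ is a large absolute constant. Draw $\mathcal C$ from Lemma 7, independently of the attack. Then

$$\log_2|\mathcal C|\le\frac s{8\gamma}+8C_0k\sqrt{qmn}\log N\le\frac s{4\gamma},$$

and every $C\in\mathcal C$ satisfies

$$q|C|\le qs+qckm+8qkn/\rho\le s/12 .$$

Lemma 1, applied to $\sum_a|A_a\cap C|$, gives $\Pr[|A\cap C|\ge s/2]\le2^{-s/(2\gamma)}$.

On $\mathcal B_s$, choose a witnessing matrix as a function of $A$. Its support is covered by a member of $\mathcal C$ with conditional probability at least $1/2$. A union bound over $\mathcal C$ therefore gives

$$\Pr[\mathcal B_s]\le2\cdot2^{-s/(4\gamma)} .$$

Since $s_0\ge C_2\gamma\log^2N$ and $s\le N^2$, we obtain $\mathbb E|S|\le s_0+1$.

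Now suppose that $1/48<q\le1/2-\eta$. Lemma 3, applied to the polynomials $\langle u_i,v_j\rangle$, shows that there are at most $(2mn+1)^{kN}$ supports. For each support of size $s$, Bernstein's inequality bounds the probability that half of it is attacked by $e^{-\eta^2s/\gamma}$. Hence $\mathbb E|S|=O(\eta^{-2}\gamma kN\log N)$, which is within the claimed bound. ∎

## E Proof of Theorem 3

Suppose a $(1,q)$-unorganized attack has the property that $1_A$ always agrees on $\Omega$ with a matrix $X^A$ of rank at most $r$. Compare two experiments.

- In the first, $X=0$ and the ratings in $A$ are changed to $1$.
- In the second, $X=X^A$ is drawn at random and there is no attack.

Both give data $M=1_A$ with the same law. Since $|\hat A\triangle A|+|\hat A|\ge|A|$, one of the experiments has at least $\mathbb E|A|/2$ expected mistakes. If it is the second, some fixed $X^A$ does at least as badly. It remains to construct such attacks. Assume $m\ge n$ by symmetry.

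**The term $qrN$.** Let $\Omega$ consist of $r$ full columns, and attack each entry independently with probability $q$. Then $1_A$ has rank at most $r$, and $\mathbb E|A|=qrm$. If $qm>n$, then $qm\ge\sqrt{qmn}$ and the theorem follows. Assume from now on that $qm\le n$.

**The term $r\sqrt{qmn}$.** Put

$$a=\big\lceil\sqrt{m/(qn)}\big\rceil,\qquad b=\big\lceil\sqrt{n/(qm)}\big\rceil,\qquad v=\big\lfloor\sqrt{qmn}/2\big\rfloor .$$

Then $ab\ge1/q$, $va\le m$, $vb\le n$ and $v\ge3r$.

By Behrend (1946), there is a set $B\subseteq[r]$ with no nontrivial three-term progression and with $|B|\ge re^{-C\sqrt{\log r}}$. On two copies of $[3r]$, give the color $h\in[r]$ to the edges

$$(h+z,\ h+2z),\qquad z\in B .$$

An edge determines $h$ and $z$. Each color class is an induced matching. Indeed, if $(h+z,h+2z')$ is an edge with $z,z'\in B$, then $2z'-z\in B$, which forces $z=z'$.

Take $\lfloor v/(3r)\rfloor$ disjoint copies of this graph. The result has at most $v$ vertices on each side and at least $v|B|/6$ edges, and its $r$ color classes are still induced matchings.

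Replace each left vertex by $a$ users, each right vertex by $b$ items, and each edge by a fully observed $a\times b$ block. This defines $\Omega$. Each block has one attacker, who picks a uniform entry of it. The attack is $(1,q)$-unorganized, and $|A|\ge v|B|/6$.

Let $I_h$ and $J_h$ be the users and the items of the attacked entries in blocks of color $h$. Because that color class is an induced matching, $\Omega\cap(I_h\times J_h)$ consists of exactly those entries. Hence

$$X^A=\sum_{h=1}^r1_{I_h}1_{J_h}^\top$$

has rank at most $r$ and equals $1_A$ on $\Omega$. Taking the larger of the two lower bounds proves the theorem. ∎
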